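# Two Remembered Lessons Suffice to Build Every Linear Temporal Logic Task

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robot can be taught a complex temporal task through a curriculum in which each lesson combines tasks learned earlier. This paper determines how many earlier lessons must remain available. We consider linear temporal logic (LTL) over a fixed finite set of state labels, exactly one of which holds at each step, with one connective applied per lesson. We prove that every task has a curriculum in which each lesson refers only to labels and to the previous two lessons. With three or more labels, remembering one lesson is not enough, and remembering two can force $2^n-1$ lessons for a formula of size $O(n^2)$. Remembering three brings the length down to quasi-polynomial in the formula size, for every task. The constructions use the next operator only if the task does. Consequently, the number of hypotheses per round can be bounded independently of the task. Our results concern the formulas a curriculum can reach and its number of rounds. They do not bound the feedback needed within a round.

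**CCS CONCEPTS:** Theory of computation → Modal and temporal logics; Circuit complexity.

**KEYWORDS:** curriculum learning; linear temporal logic; bounded memory; straight-line programs

## 1 INTRODUCTION

A trainer who can only approve or disapprove of behavior can still convey an elaborate task by teaching it in pieces. Wang et al. [16] made this idea precise for robots. In each round, their agent applies a fixed collection of templates to the tasks it knows, and feedback selects among the results. They showed that such rounds can assemble any temporal task in their logic.

Their agent never discards a task, so the choice it faces widens as training proceeds. We ask whether this growth is necessary. Must the repertoire of available skills grow with the mission, or can a fixed repertoire, repeatedly revised, reach everything?

Teaching a concept through its parts goes back at least to Rivest and Sloan [13]. Recent theory addresses the samples that a curriculum saves [12] and the examples that identify an LTL formula [15]. The resource studied here corresponds to the registers of a straight-line program. Evaluating a syntax tree of size $s$ in the best order takes $O(\log s)$ registers [14], which is the best general bound for LTL that we know of. Barrington [1] and Ben-Or and Cleve [2] obtained constant bounds for Boolean and arithmetic formulas, but their identities do not cover the until operator. Nor can LTL be flattened to bounded depth, because the hierarchy of nested untils is strict [6].

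We show that a constant suffices and identify the smallest one.

| Lessons remembered | Tasks reachable | Curriculum length for formula size $s$ |
|---|---|---|
| 1 | not all | — |
| 2 | all | $2^{\Omega(\sqrt s)}$ for some formulas |
| 3 | all | $2^{(\log s)^{O(1)}}$ for all formulas |

The negative entries assume at least three labels. The constructions rest on viewing a task as a sequence of truth values, one for each time step. One remembered task can then store many intermediate results at neighboring steps.

## 2 PROBLEM DEFINITION

Each state of the environment carries one *label* from a fixed finite set $\Sigma$, and the labels are the atomic propositions. A *trace* is an infinite sequence of labels. The *mission* $\Phi$ is an LTL formula with its ordinary semantics. We do not consider the variant with expiring operators used in the implementation of [16].

A *curriculum with memory $k$* is a sequence of formulas called *lessons*. Each lesson applies one of

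$$\neg,\quad \wedge,\quad \vee,\quad \Diamond,\quad \Box,\quad \mathcal U,\quad \bigcirc$$

to operands that are labels or are among the preceding $k$ lessons. The curriculum *reaches* $\Phi$ if its last lesson is equivalent to $\Phi$ on all traces. It is *next-free* if it avoids the next operator $\bigcirc$. A next-free curriculum uses only Templates 1–3 and 9–11 of [16]. Writing a label $a$ as $a\,\mathcal U\,a$ makes all its lessons temporal in that paper's syntactic sense.

We describe curricula as programs with $k$ *slots*, where each lesson overwrites a chosen slot. A curriculum with memory $k$ is such a program. Conversely, we can repeatedly reteach the oldest remembered lesson $F$ as $F\wedge F$ until the lesson to be overwritten is the oldest. This converts a program into a curriculum at a cost of a factor $O(k)$.

With memory $k$, a round has $O((k+|\Sigma|)^2)$ candidate lessons. Consider four landmarks in separate cells and a fifth label for all other cells. A next-free round with memory two then has at most $3\cdot7+3\cdot7^2=168$ candidates, whatever the mission.

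Memory counts the tasks available as operands. The representation of each task may still grow. Also, learning a lesson from feedback requires trajectories that distinguish it from the other candidates. Their existence is an assumption in [16], and we do not establish it here.

## 3 REPRESENTING TASKS

We write $w[i,j)$ for the labels at positions $i,\ldots,j-1$ and picture later positions on the right. All formulas look only forward, so we may extend any sequence arbitrarily to the left.

Rewrite $\Diamond$ and $\Box$ in the mission using $\mathcal U$, at a constant-factor cost. List the nodes of its syntax tree as $\psi_1,\ldots,\psi_s=\Phi$, children before parents. The *type* $\tau_i\in\{0,1\}^s$ records their truth values at position $i$.

The label $a$ at position $i$ determines $\tau_i$ from $\tau_{i+1}$, using the expansion

$$\alpha\,\mathcal U\,\beta\equiv\beta\vee\bigl(\alpha\wedge\bigcirc(\alpha\,\mathcal U\,\beta)\bigr).$$

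The same rules define $a\cdot\tau$ for any vector $\tau$. Composition defines $u\cdot\tau$ for a word $u$, and $\tau_i=w[i,j)\cdot\tau_j$. This is the familiar cascade view of temporal logic [4].

**Lemma 1.** *Let $u$ be a nonempty word.*

*(a) Coordinate $g$ of $u\cdot\tau$ depends only on the first $g$ coordinates of $\tau$. With the first $g-1$ fixed, it is either constant or equal to $\tau[g]$.*

*(b) Every map $f$ with the property in (a) satisfies $f^{s+1}=f^s$.*

*(c) Cut a trace into infinitely many nonempty blocks. Say that a block **decides** $g$ if the constant alternative applies when the lower coordinates have their true values just after the block. If no block from some cut onward decides $g$, then $\psi_g$ is false at that cut.*

To store several bits side by side, we need well-spaced positions that can be recognized from the labels. Periodic traces need not have any, but they are the only obstacle. The next lemma is a quantitative form of Krieger's marker lemma [8], proved by color reduction in the style of [5, 10]. Call a word *$L$-regular* if it has a period of at most $L$.

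**Lemma 2.** *For every $L$ and every alphabet with $\lambda$-bit symbols, there are $R=\mathrm{poly}(L,\lambda)$, with $R\ge L$, and a rule that determines from $w[b,b+R)$ whether $b$ is an **anchor**, such that:*

*(a) Anchors are more than $L$ apart. In particular, $w[b,b+R+L)$ is not $L$-regular at an anchor $b$.*

*(b) If $i+R\le b\le\infty$ and $(i,b)$ contains no anchor, then $w[i+R,b+2L)$ is $L$-regular.*

*(c) The rule has a Boolean formula of depth polylogarithmic in $L\lambda$.*

## 4 TRAINING ALGORITHM

We use a data slot $D$, a scratch slot $T$, and sometimes a third slot $A$.

For each anchor $b$, choose $Q+1$ positions in $[b-L,b)$. Whether $i$ is chosen, and its rank from the right, must depend only on $w[i,b)$. These positions form a *station*. The leftmost is its *beacon*. The values of $D$ at the others are its *registers*, numbered $1,\ldots,Q$ from right to left. Register $Q$ is called $W$. A station is *blank* if all its registers are zero.

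The *type* of the station is $\tau_b$. Its *symbol* is the map $\tau\mapsto w[b,b')\cdot\tau$, where $b'$ is the next anchor. It decides $g$ if this block does. If there is no next anchor, its symbol is the constant map to $\tau_b$, tagged as *terminal*, and it decides every $g$.

We program all stations simultaneously with three instructions.

- **Step.** Where a condition holds, set register $j$ to a given bit. The condition may depend on the station's symbol, its registers below $j$, and its successor's registers other than $j$.
- **Relay.** Set $W=1$ at each blank station for which the next nonblank station exists and has $W=1$.
- **Until.** For some $k<j$, replace register $j$ by (register $k$) $\mathcal U$ (register $j$), read along the sequence of stations.

**Lemma 3.** *Suppose $D$ is zero outside the registers. With $\bigcirc$ allowed, Step and Relay can be carried out using slots $D,T$, and Until using $D,T,A$. Each takes $2^{\mathrm{poly}(L)}\mathrm{poly}(s)$ lessons and leaves $D$ zero outside the registers.*

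Relay crosses only blank stations. Algorithm 1 therefore erases intermediate results and later recomputes them, as in recursive pebbling [3]. From right to left, it uses fields $M_s,\ldots,M_1,V,W$. Each $M_g$ holds a flag and an $s$-bit vector, and $V$ holds an $s$-bit vector. A station is *pinned* if one of its flags is set.

**Algorithm 1** Computing types using Step and Relay

```
function Fill(0)
    at each pinned station, V ← its flagged vector
    for each vector m in {0,1}^s do
        W ← 1 at pinned stations with V = m
        Relay
        V ← m at unpinned stations whose successor has W = 1
        clear W

function Fill(g), for g ≥ 1
    Fill(g−1)
    at each unpinned station that decides g:
        set the flag of M_g
        store in M_g the true coordinates 1..g of its type,
          then coordinates g+1..s of its successor's V
          (zeros if it has no successor)
    clear V
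    Fill(g−1)
    clear M_g
```

Starting from blank stations, Fill($s$) leaves each station's type in $V$. We must then turn the same slot into the truth value of $\Phi$ at every position, including the positions being used for storage. To make this possible, we place the stations where the final value merely repeats a nearby value.

**Theorem 4.** *Every LTL mission is reached by a curriculum with memory two. If the mission is next-free, the curriculum can be next-free.*

A third slot lets information cross occupied stations. We then use stations of polylogarithmic size and spread each stored type over many of them. The values between stored types are recovered by parallel path checking [9].

**Theorem 5.** *For fixed $\Sigma$, every LTL mission whose syntax tree has size $s$ is reached by a curriculum with memory three and $2^{(\log s)^{O(1)}}$ lessons. If the mission is next-free, the curriculum can be next-free.*

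## 5 LIMITS OF SMALL MEMORY

An until carries information across an interval only if its left operand is true throughout and its right operand is false throughout. Where all labels occur frequently, neither operand can be a label. With two slots, both must therefore be constant on the interval, and whatever was stored there is lost. With one slot, such a transfer is impossible.

**Theorem 6.** *Fix $\Sigma$ with $|\Sigma|\ge3$. For every $n\ge1$, there is a next-free mission of size $O(n^2)$ that no curriculum with memory one reaches. Every curriculum with memory two that reaches it has at least $2^n-1$ lessons. Both statements hold even if lessons may use $\bigcirc$.*

## 6 CONCLUSION AND FUTURE WORK

Temporal tasks of unbounded complexity do not require a growing repertoire. With at least three labels, two remembered lessons are necessary and sufficient to reach every LTL task, and three are necessary and sufficient to do so in quasi-polynomially many rounds.

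We leave open whether some constant memory always permits polynomial length. Our intermediate lessons are also artificial. It remains to be seen whether bounded-memory curricula can use lessons that people find natural and that short trajectories distinguish.

## A APPENDIX

We allow $\bigcirc$ until Section A.6, where it is removed.

### A.1 Proof of Lemma 1

For one label, (a) follows by induction on $g$. Only an until reads its own coordinate, and it does so monotonically. The property is preserved by composition.

For (b), we show that the first $g$ coordinates of $f^n(\tau)$ are constant for $n\ge g$. From iteration $g-1$ onward, the lower coordinates are fixed. Each further iteration then applies the same constant or identity map to coordinate $g$.

For (c), a composition of constant and identity maps is the identity only if every factor is. Thus $\psi_g=\alpha\,\mathcal U\,\beta$, and $\alpha\wedge\neg\beta$ holds forever. ∎

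By induction on $g$, parts (a) and (c) also show that the maps of the blocks determine the types at the cuts.

### A.2 Proof of Lemma 2

The Fine–Wilf theorem [7] states that a word with periods $p,q$ and length at least $p+q-\gcd(p,q)$ has period $\gcd(p,q)$. It gives a fact that we use repeatedly.

**Merging.** Two $L$-regular factors overlapping in at least $2L-1$ positions have the same least period, and their union has that period.

Indeed, the overlap contains a full period of each factor. Both factors therefore inherit the greatest common divisor as a period.

Call position $j$ *irregular* if $w[j,j+2L)$ is not $L$-regular, and read this word as a $2L\lambda$-bit identifier. Two irregular positions are *neighbors* if their distance is between $1$ and $L$. Neighbors have distinct identifiers, since otherwise their distance would be a period.

Two distinct identifiers are congruent modulo at most $2L\lambda$ primes. Hence one of the first $4L^2\lambda+1$ primes separates the identifier of $j$ from those of all its neighbors. Color $j$ by the least such prime and its residue. There are $C=\mathrm{poly}(L,\lambda)$ colors, and neighbors have different colors.

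Order the colors. A *center* is an irregular position whose color is smaller than those of all its neighbors. Centers are more than $L$ apart. Following decreasing colors from any irregular position reaches a center within distance $CL$. Being a center depends only on symbols within distance $4L$.

Put $\rho=\max(CL,4L)$ and $R=2\rho+2$. Declare $b$ an anchor when $b+\rho+1$ is a center. This depends only on $w[b,b+R)$ and gives the required spacing. If $w[b,b+R+L)$ had period $p\le L$, then $b+p$ would also be an anchor. This proves (a).

Every irregular $j$ has an anchor in $(j-R,j)$. Under the hypothesis of (b), no position in $[i+R,b]$ is irregular, and merging proves the claim.

Finally, the rule has a constant number of stages, each consisting of polynomially many comparisons, residues modulo small primes, and selections. These have polylogarithmic depth. ∎

### A.3 Proof of Lemma 3

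**Probes.** A *pattern* $\pi$ of length $n$ prescribes the labels at offsets $0,\ldots,n-1$ and the values of $D$ at some of these offsets. A *probe* has one of the forms

$$\pi,\qquad \pi\wedge\bigcirc^{n-1}(\neg D\,\mathcal U\,\pi'),\qquad \pi\wedge\bigcirc^{n-1}\Box\neg D,$$

where $\pi'$ is another pattern.

A probe can be built in $T$ with linearly many lessons. Work from right to left, alternately applying $\bigcirc$ and conjoining the next label and any condition on $D$. When $\neg D$ is needed, negate $D$ in place and restore it afterward.

To *fire* a probe is to build it and then execute $D\leftarrow D\vee T$ or $D\leftarrow D\wedge\neg T$. This writes a chosen bit wherever the probe holds.

**Views.** The role of position $i$ (a beacon, a particular register, or neither) is determined by $w[i,i+2R)$. We can therefore switch all beacons on or off by firing patterns.

Let $y=y(i)$ be the first beacon after $i$, and let $b$ be its anchor. Both are $\infty$ if there is none. There is no anchor in $(i+L,b)$, so Lemma 2 gives

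$$y>i+2R\quad\Longrightarrow\quad w[i+2R,b+2L)\text{ is }L\text{-regular}.\tag{1}$$

Set $K=4R+sL$. If $y\le i+K$, the *view* of $i$ is $w[i,y+2R)$. Otherwise $i$ is *remote*, and its view consists of $w[i,i+K]$ and, if $y$ is finite, $w[y,y+2R)$. Views have three properties.

*(V1) If $y$ is finite, the view determines a word of length at most $K+L$ that acts as $w[i,b)$. If $y=\infty$, it determines $\tau_i$.*

Only the remote case needs an argument. By (1) and merging, the view determines the primitive word $v$ that repeats from position $i+2R$. If $y=\infty$, this determines the whole suffix. Otherwise $w[i+2R,b)=v^nv'$, where $n\ge s$ and $v'$ is a proper prefix of $v$. The view includes $w[b,b+|v|)$, a rotation of $v$ that determines $v'$. Lemma 1(b) lets us replace $n$ by $s$.

*(V2) There are at most $2^{\mathrm{poly}(L)}s$ views.*

By (1), a view is specified by its first and last $2R$ labels, a period word, and a length.

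*(V3) Suppose the beacons are on. Each view has a probe that holds only at positions with that view. It holds at such a position $i$ provided that $i$ is not remote or $D=0$ on $[i+2R,y)$.*

A non-remote view is itself a pattern. For a remote view, prescribe $w[i,i+K]$ and require $D=0$ on $[i+2R,i+K]$. Then use the second probe form, with $\pi'$ prescribing the second part of the view and $D=1$ at its start. Use the third form if $y=\infty$. The labels exclude beacons in $(i,i+2R)$, and the zeros exclude any later skipped beacon.

These probes may also prescribe registers of the next station, and registers of the current station to the right of $i$.

**Step.** Switch the beacons on. By the argument for (V1), the view of a register position determines its station's symbol. Fire a probe for each view of register $j$ and each assignment to the consulted registers that satisfies the condition. Only register $j$ changes, and it is not consulted, so the firings do not interfere. Switch the beacons off.

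**Relay.** Call a zero $W$-position a *target* if the first 1 to its right is at a $W$-position. We must set exactly the targets. Setting some of them does not change which remaining positions are targets.

Process the words $v$ of length $2R+1$ that identify a $W$-position, one at a time.

1. For each such word $v'$, set the positions that read $v$, have zeros at offsets $0,\ldots,2R$, and read $v'$ at their next 1. This is a probe of the second form.
2. For $d=2R,\ldots,1$, use patterns to set the zero positions that read $v$ and whose next 1 is a $W$-position at distance $d$.

Only targets are set. To see that none is missed, consider a maximal run of zeros ending at a $W$-position when the processing of $v$ begins. Its distant occurrences of $v$ are set simultaneously in step 1. Step 2 treats the others from left to right, so each still sees the original endpoint when its turn comes.

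**Until.** Accumulate in $A$ the patterns describing the positions of register $j$ at stations where register $j$ is 1 or register $k$ is 0. Execute

$$T\leftarrow A\wedge D,\qquad A\leftarrow\neg A,\qquad A\leftarrow A\,\mathcal U\,T.$$

At each position of register $j$, slot $A$ now holds the required value, which is at least the old one. For each pattern identifying this register, build it in $T$, conjoin $A$, and execute $D\leftarrow D\vee T$.

The length bounds follow from (V2) and $Q<L$. ∎

### A.4 Proof of Theorem 4

**Placing the stations.** Algorithm 1 needs $Q=(s+1)^2$ registers. Put $L=Q+1+2^{2^s}$. For an anchor $b$ and $i\in[b-L,b)$, let $f_i(\tau)$ be the last coordinate of $w[i,b)\cdot\tau$. Call $i$ a *repeat* if $f_i=f_j$ for some $j\in(i,b)$.

There are $2^{2^s}$ possible functions, so there are at least $Q+1$ repeats. Take the rightmost $Q+1$ as the station. For each station position $i$, the rightmost $j$ with $f_j=f_i$ is its *twin*. The twin lies outside all stations, is determined by $w[i,b)$, and has the same truth value of $\Phi$ as $i$.

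**Computing the types.** Assume that $M_1,\ldots,M_g,V,W$ are empty and that unpinned stations are blank. Assume also that each pinned station has one flagged vector, correct in its first $g$ coordinates. We claim that Fill($g$) has the following effect.

- The first $g$ coordinates of $V$ are correct at every station.
- Its other coordinates come from the first pinned station at or after that station, and are zero if there is none.
- All other fields end as they began.

For $g=0$, consider a maximal run of unpinned stations followed by a pinned station with vector $m$. The run stays blank until iteration $m$, receives $m$ then, and is unaffected afterward. A run with no such endpoint keeps $V=0$.

For $g\ge1$, the first recursive call makes the first $g-1$ coordinates correct everywhere. A station's symbol and its successor's $V$ now determine whether it decides $g$ and, if so, its first $g$ true coordinates. Whether it was already pinned is read from $M_{g+1},\ldots,M_s$, which lie to the right of $M_g$. Hence the writes to $M_g$ are legal Steps. A newly pinned vector inherits its coordinates above $g$ from the next originally pinned station, or has zeros there if none exists.

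After the second call, every station has inherited coordinate $g$ from the first currently pinned station at or after it. None of the unpinned stations on the way decides $g$, so this value is correct. If there is no such pinned station, there is no last station either, and the value zero is correct by Lemma 1(c). The higher coordinates are inherited as claimed.

Start with $D$ false and run Fill($s$) using Lemma 3. Each $V$ now holds its station's type. Switch the beacons on.

**Writing the mission.** By (V1), the truth of $\Phi$ at a position is determined by its view and the next station's $V$. Call $w[i,i+K]$ the *window* of $i$. If the window is $L$-regular, Lemma 2(a) excludes anchors in $[i,i+2L]$. Such an $i$ is outside the stations and has no beacon among its next $L$ positions. We write $\Phi$ in four stages.

*Stage 1: remote positions outside stations whose windows are not $L$-regular.* Fire the probes of (V3) for the cases in which $\Phi$ is true. For such an $i$, every remote position in $[i+2R,y(i))$ has an $L$-regular window by (1). That interval therefore stays zero, and all required probes succeed.

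*Stage 2: remote positions with $L$-regular windows.* A *stretch* is a maximal interval $[i,y(i))$ beginning at such a position. By (1) and merging, it is periodic, and $D$ is still zero on it. The windows of its remote positions cycle through one class $c$ of $p\le L$ windows.

Its *message* $\mu$ consists of $w[y,y+2R)$ and the $V$ at $y$, or is "none" if $y=\infty$. At its remote positions, $\Phi$ holds exactly for a set $S(c,\mu)$ of windows that depends only on $c$ and $\mu$.

Process the finitely many pairs with nonempty $S(c,\mu)$ in nonincreasing order of $|S(c,\mu)|$. For $S(c,\mu)=\{v_1,\ldots,v_h\}$, do the following.

- *Seed:* set the positions with window $v_1$ and message $\mu$, using (V3).
- *Grow:* for $j=2,\ldots,h$, fire one pattern. It sets the positions with window $v_j$ at which $D$, over offsets $0,\ldots,p-1$, is exactly the indicator of $\{v_1,\ldots,v_{j-1}\}$.

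These firings affect only positions with $L$-regular windows, so they preserve the stations and Stage 1. Growth requires a nearby 1 and cannot see the beacon. Thus a stretch stays zero until its own seed is fired, and that seed succeeds.

Suppose for the moment that a stretch has no right boundary. Its set of marked windows is empty before its turn and grows to $S(c,\mu)$ during its turn. Later growth patterns require a strictly smaller set, so it never changes again.

A right boundary affects this description only within a bounded distance. Seeding is correct before $y-K$, and each growth pattern looks fewer than $L$ positions ahead. By induction on the firings, the description holds before $y-K-mL$, where $m$ is the total number of firings in this stage. The number $m$ does not depend on the trace.

*Stage 3: positions outside stations with $y(i)\le i+K+mL$.* Overwrite these using finitely many patterns that read $w[i,y+2R)$ and the next station's $V$. No consulted value changes. Now $D$ equals $\Phi$ everywhere outside the stations.

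*Stage 4: station positions.* Use patterns to copy the value of $D$ from each position's twin. The twins do not change, so $D$ now equals $\Phi$ everywhere. ∎

### A.5 Proof of Theorem 5

Let stations occupy all of $[b-L,b)$, with $L$ chosen below. Write $x_i$ for the successive station symbols and $t_i$ for their types, so that $t_i=x_i(t_{i+1})$. If there is a last station, pad $x$ by repeating its terminal symbol. Positions and formulas refer to $x$ until the final output is written.

By (V1) and (V2), symbols have codes of $\mathrm{poly}(L)+O(\log s)$ bits, and each nonterminal symbol acts as a word of length at most $K+L$.

Call a formula *shallow* if each branch has $(\log sL)^{O(1)}$ nodes other than $\bigcirc$, and $\mathrm{poly}(s,L)$ occurrences of $\bigcirc$. Leaves may test a stored register or any property of the current symbol. A shallow formula whose only temporal operator is $\bigcirc$ is *local*.

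**Parallel evaluation.** Kuhtz and Finkbeiner [9, Theorem 1] proved that deciding whether a finite word satisfies an LTL formula is in $\mathrm{AC}^1(\mathrm{logDCFL})$, a subclass of NC. This problem therefore has Boolean formulas of polylogarithmic depth. We need two consequences.

Fresh propositions let us force the value of any subformula at any position, with linear growth in formula size. For an until, this is done by altering its two arguments. To compute $u\cdot\tau$, append a position to $u$ and force all values there to $\tau$.

To compute the type of $v^\omega$, take $v^{s+1}$ and one further position. Force $\psi_g$ to be false at that position and in the last $g-1$ copies of $v$. By induction, $\psi_g$ is correct before the last $g$ copies. For an until, either it is decided within one period, or it is never decided and the forced false is correct.

Both computations thus have polylogarithmic depth. They extend to words of station symbols by substituting representative words, with the first terminal symbol supplying the vector if one occurs. The observation after Section A.1 justifies the substitution for infinite words.

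**Recovering types from sparse records.** Apply Lemma 2 to $x$ with spacing parameter $s$. Call the resulting anchors *coarse*, and let $R'$ be their radius. A register $P$ will store $t_b[g]$ at position $b-g$, for each coarse anchor $b$ and $1\le g\le s$. It is zero elsewhere.

Put $K'=R'+(s+4)s$ and $\Delta=s+R'$. Call $i$ *deep* if $x[i,i+K')$ is $s$-regular. Let $N$ be the local formula stating that the position is not deep. By Lemma 2(a), $P=0$ at deep positions.

Call $i$ *near* if $(i+s,i+\Delta+K']$ contains a coarse anchor. By Lemma 2(b),

$$i\text{ is near, or }i+\Delta\text{ is deep}.\tag{2}$$

A *query* $q(\tau)$ is either a coordinate of $\tau$ or the last coordinate of $u\cdot\tau$ for a word $u$ with $|u|\le K+L$. Parallel evaluation gives a local formula $\mathrm{Near}_q$ that computes $q(t_i)$ from $P$ at near positions. It also gives a local formula $\mathrm{Tail}_q$ that is correct whenever $x[i,\infty)$ is $s$-regular.

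Suppose $i$ is deep and $e$ is the first later position that is not. By merging, $x[i,e-1+K')$ has a least period $p\le s$. For $i\le j<e+s$, at least $s+1$ full periods follow $j$. Lemma 1(b) therefore gives $t_j=t_{j+p}$.

Moreover, $e+d$ is near for each $0\le d<s$. Otherwise (2) would make $e+d+\Delta$ deep. Its window overlaps the periodic factor in at least $2s$ positions, and merging would make $e$ deep.

Define a local formula $\mathrm{Phase}_r$ for $0\le r<s$. It states that the next $2s$ symbols have least period $p\le s$, and that their lexicographically least factor of length $p$ starts at offset $r<p$. Positions in $[i,e+s)$ have the same phase exactly when they are congruent modulo $p$.

Write $J(\sigma)=\bigcirc\bigl(\neg N\,\mathcal U\,(N\wedge\sigma)\bigr)$, and define

$$\mathrm{Deep}_{q,r}=\neg N\wedge\mathrm{Phase}_r\wedge J\Bigl(\bigvee_{d<s}\bigcirc^d(\mathrm{Phase}_r\wedge\mathrm{Near}_q)\Bigr)\quad(r<s),$$

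$$\mathrm{Deep}_{q,s}=\neg N\wedge\neg J(\mathrm{true})\wedge\mathr{Tail}_q.$$

The preceding facts show that their disjunction equals $q(t_i)$ at every deep position.

For positions that are not deep, use $\mathrm{Near}_q$ if the position is near. Otherwise, by (2), coordinate $g$ of $t_{i+\Delta}$ equals $\bigvee_r\bigcirc^\Delta\mathrm{Deep}_{g,r}$. Apply $x[i,i+\Delta)$ to this vector and evaluate $q$. Conjoin the resulting formula with $N$, and call it $\mathrm{Rest}_q$. It is a shallow Boolean combination of local formulas and formulas $\bigcirc^\Delta\mathrm{Deep}_{g,r}$. Thus

$$\mathrm{Val}_q=\mathrm{Rest}_q\vee\bigvee_{r\le s}\mathrm{Deep}_{q,r}\tag{3}$$

is shallow and computes $q(t_i)$ everywhere. By Lemma 1(a), the formula $\mathrm{Val}_g$ for coordinate $g$ is already correct once $P$ stores the first $g$ coordinates.

**Evaluating formulas at stations.** A formula of depth $d$, not counting $\bigcirc$, can be evaluated on a stack of $2d+1$ registers. Evaluate the operands recursively into the second- and third-highest registers, combine them, and leave only the result in the highest. For an until, evaluate its right operand first and use Until.

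To apply $\bigcirc$, copy the value into $W$, fetch the successor's $W$, and clear $W$. A last station keeps its value, as the padding requires. The number of instructions is linear in the tree size.

From right to left, allocate a stack, a register for $N$, the register $P$, a second stack, and $W$. Compute and store $N$ using the first stack, and then clear that stack. All further formulas use the second.

**Filling the records.** Process $g=1,\ldots,s$. For $\varepsilon\in\{0,1\}$, let $F_\varepsilon$ give coordinate $g$ of $x_i(\tau)$, where $\tau[g]=\varepsilon$ and the lower coordinates of $\tau$ are those of $t_{i+1}$. Using $\bigcirc\mathrm{Val}_{g'}$ for $g'<g$, both formulas are shallow. By Lemma 1(a,c), $F_1\,\mathcal U\,F_0$ computes $t_i[g]$. Execute

$$P\leftarrow P\vee\bigcirc^g\bigl(\text{coarse anchor}\wedge(F_1\,\mathcal U\,F_0)\bigr).$$

The outermost $\bigcirc$ is a Step that reads the successor's stack, so writing the lower register $P$ is legal. Depth does not accumulate with $g$, because each $\mathrm{Val}_{g'}$ reads the stored records.

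**Freeing the third slot.** Each of the $s+2$ disjuncts in (3) can now be evaluated without Until.

To compute $J(\sigma)$ for local $\sigma$, place $N\wedge\sigma$ in $W$, clear the working registers, apply Relay, and fetch the successor's $W$. Then clear $W$. This is correct if the deep stations are blank during Relay, since all other stations have $N=1$.

For a Deep formula, evaluate its single occurrence of $J$ first. For $\mathrm{Rest}_q$, immediately clear at deep stations every intermediate result of its outer Boolean combination. This does not affect values where $N$ holds. Since $N=P=0$ at deep stations, they are blank at every Relay.

**Writing the mission.** Set $A$ to false. For each view with a finite next beacon, (V1) gives a query $q$ whose value at that station is the truth of $\Phi$. Evaluate each disjunct of $\mathrm{Val}_q$ in turn. After each, switch the beacons on, and disjoin into $A$ the probe for this view with the result register equal to 1. Then switch the beacons off and clear the result.

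Likewise, add the probes for views with $y=\infty$ at which $\Phi$ is true. By (V3), $A$ now equals $\Phi$ everywhere.

**Length.** We used $O((\log sL)^c)$ registers for some constant $c$. Hence $L=(\log s)^{O(1)}$ can be chosen to accommodate them. The number of views, the sizes of the shallow formulas, and the cost of each instruction are then all $2^{(\log s)^{O(1)}}$. ∎

### A.6 Removing the next operator

In both constructions, lessons use $\bigcirc$ only while building probes. Each use forms $a\wedge\bigcirc T$, where $T$ implies a known label $a'$. Replace it by

$$a\wedge(a\,\mathcal U\,T)\quad\text{if }a\ne a',\qquad\qquad\Box T\quad\text{if }a=a'.$$

This adapts the translation of Peled and Wilke [11] and needs no additional slot.

Call a trace *stutter-free* if two consecutive labels are equal only when the trace is constant from there on. On such traces, each replacement has the same truth value as the original. In the first case, the until can succeed only after exactly one step. In the second, both formulas require a constant suffix satisfying $T$.

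The final lesson therefore agrees with $\Phi$ on stutter-free traces. Next-free formulas are unchanged when finite runs of a label are contracted to a single occurrence [11]. If $\Phi$ is next-free, the two consequently agree on all traces. This completes Theorems 4 and 5. ∎

### A.7 Proof of Theorem 6

Over the auxiliary symbols $0,1,\#,*$, consider

$$\bigvee_{j=1}^n\Bigl(\bigcirc^j\#\;\wedge\;\bigl(\neg{*}\;\mathcal U\;({*}\wedge\bigcirc^j1)\bigr)\Bigr).\tag{4}$$

Suppose a word begins with $(0^{n-1}\#)^m{*}z$, where $m\ge2$ and $z\in\{0,1\}^n$. The values of (4) at its first $n$ positions are the bits of $z$ in a fixed order.

Choose distinct labels $a,b,c$, and let the word $e$ list the remaining labels once each. Encode the four auxiliary symbols as $c(ab)^je$ for $j=1,2,3,4$. Every codeword contains every label, and adjacent labels always differ.

In (4), replace each symbol by a constant-size next-free test for its codeword followed by $c$. Replace $\bigcirc\psi$ by

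$$c\,\mathcal U\,\bigl(\neg c\wedge(\neg c\,\mathcal U\,(c\wedge\psi))\bigr).$$

The resulting mission has size $O(n^2)$ and agrees with (4) at the starts of codewords.

Suppose a program with at most two slots reaches it in $\ell$ lessons. Take $m=\ell+2$. Concatenate the encodings of $(0^{n-1}\#)^m{*}z$ over all $z$, and repeat the result forever. This trace is periodic, so every lesson of the form $\Diamond F$ or $\Box F$ is constant on it. For each $z$, fix the *region* $\beta^m$ preceding one occurrence of ${*}z$, where $\beta$ encodes $0^{n-1}\#$.

We show by induction that, after $t$ lessons, the slots repeat the same truth values on each of the first $m-t$ copies of $\beta$ in a region. Call these values the region's *state*. Initially, with unused slots regarded as false, all regions have the same state.

For a Boolean connective, $\bigcirc$, $\Diamond$, or $\Box$, the claim is preserved, and equal states have equal successors. The same holds for $F\,\mathcal U\,G$ if the repeating values include a position satisfying $\neg F\vee G$, since the until is then decided within one copy of $\beta$.

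In the remaining case, $F$ is true and $G$ is false throughout the repeating part. The result is constant there, with two possible values. Neither operand is a label, since every label is both true and false somewhere in $\beta$. They must therefore be two distinct slots. This case thus concerns just one state, which has at most two successors.

With two slots, the number of distinct states increases by at most one per lesson. With one slot, it never increases. The last lesson equals the mission on every suffix, so the $2^n$ regions must end in distinct states. One slot is therefore impossible, and two slots require $\ell+1\ge2^n$. ∎
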